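# Learning Gaussian Networks from One Case is NP-Complete

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Chickering's proof that learning discrete Bayesian networks is NP-complete uses a single case and encodes the instance in a prior network. We show that for Gaussian networks the case alone is enough. Use the BGe metric with a uniform structure prior and a fixed normal-Wishart prior that has mean zero, a scalar parametric matrix and integer degrees of freedom. Deciding whether some structure reaches a given score on one case is then NP-complete for every bound $K\ge2$ on the number of parents, and also with no bound. This holds even when the $n$ observed values are integers of $O(\log n)$ bits. For fixed $K\ge 2$ and $b$-bit values, the best log score is NP-hard to approximate to within an additive $\max\{n,b\}^{1-\eta}$, for every $\eta>0$, while error $O(\min\{n,b\log n\})$ is achievable in polynomial time.

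## 1 Introduction

A Bayesian scoring metric combines prior knowledge with data, and either could be what makes the search for a good structure difficult. Chickering (1996) proves that this search is NP-complete for the BDe metric of Heckerman et al. (1995) when each node may have $K\ge2$ parents. His database is one case consisting of ones, and the instance is carried by a prior network with hidden nodes. For $K>2$ he also gives prior probability zero to structures with more than two parents at a node. An informative prior is essential there: with uniform priors, one discrete case gives every structure the same score.

Later hardness results place the instance in other structured inputs. Chickering et al. (2004) use a discrete generative distribution in the large-sample limit, with $K\ge3$. Ordyniak and Szeider (2013) and Ganian and Korchemna (2021) use tables of local scores. For continuous variables, sparse regression is hard when the number of cases grows (Natarajan, 1995). Here we ask whether search can be hard with one case and a prior that says nothing about the instance.

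We study the BGe metric, the Gaussian counterpart of BDe, derived by Geiger and Heckerman (2002) and corrected by Kuipers et al. (2014). Let the normal-Wishart prior on $n$ variables have mean zero, parametric matrix $tI$, and equivalent sample sizes $\alpha_\mu$ and $\alpha_w$. Put
$$a=\alpha_w-n+1,\qquad \tau=t(1+\alpha_\mu)/\alpha_\mu .$$
Throughout, $a$ is any fixed positive integer and $\tau$ is any fixed positive rational. The customary choice $\alpha_\mu=1$, $\alpha_w=n+2$, $t=1/2$ gives $a=3$ and $\tau=1$. Every structure has relative prior probability one.

Let the database be one case $x$, and write $z_i=x_i^2$. The posterior parametric matrix is a rank-one update of $tI$. Equation 2 of Kuipers et al. therefore gives a set $Y$ of $l$ variables the marginal likelihood
$$p(x_Y)=\pi^{-l/2}\,\frac{\Gamma((a+l)/2)}{\Gamma(a/2)}\;\tau^{a/2}\Big(\tau+\sum_{i\in Y}z_i\Big)^{-(a+l)/2}.$$
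For an acyclic structure $G$ with parent sets $\Pi_i$, define
$$\nu_i=a+|\Pi_i|,\qquad S_i=\tau+\sum_{j\in\Pi_i}z_j,\qquad g(\nu)=\frac{\Gamma((\nu+1)/2)}{\Gamma(\nu/2)}.$$
The BGe metric is
$$M(x,G)=\prod_i\frac{p(x_{\Pi_i\cup\{i\}})}{p(x_{\Pi_i})}=\prod_i\frac{g(\nu_i)}{\sqrt\pi}\,\frac{S_i^{\nu_i/2}}{(S_i+z_i)^{(\nu_i+1)/2}}. \tag{1}$$
For $K$ a positive integer or $\infty$, our decision problem is the following.

**K-LEARN**
INSTANCE: A case $x\in\mathbb Z^n$ and a rational $p>0$.
QUESTION: Is $M(x,G)\ge p$ for some structure $G$ of in-degree at most $K$?

We prove that K-LEARN is NP-complete for every $2\le K\le\infty$, even with $O(\log n)$-bit entries (Theorems 7 and 10). For finite $K\ge2$ and longer entries, it is also hard to approximate (Theorem 7). We know of no earlier hardness proof for this metric with a fixed prior and a bounded number of cases.

Little room is left for improvement. With no cases all structures tie, and with $K=1$ the problem is polynomial. Section 4 shows that $o(\log n)$-bit entries admit a subexponential algorithm, and that the exponent in our approximation bound is optimal.

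We take from Chickering (1996) the use of one case and the plan of charging equal penalties for the elements of a feedback set. Encoding a graph in the solutions of a linear equation is a familiar device (see Meeks and Treglown, 2017), and our labels are standard Sidon-type sets. The main difficulty is that we cannot forbid any edge or set any local score. The auxiliary nodes also choose parents, and we must control their choices.

## 2 K-LEARN is NP-Complete

We first show membership in NP, for every $K\le\infty$. For integer $\nu$, the number $g(\nu)/\sqrt\pi$ is rational or a rational multiple of $1/\pi$. Thus $M(x,G)^2=q\pi^{-2j}$, where $j\le n$ and the rational $q$ is computable in polynomial time. Comparing $M$ with $p$, or with another score, amounts to finding the sign of an integer polynomial $P$ at $\pi$. If $P\neq0$ has degree at most $d$ and its absolute coefficients sum to at most $L\ge3$, then
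$$|P(\pi)|\ge\exp\{-2\cdot10^6\,d(\log L+d\log d)(1+\log d)\}$$
(Nesterenko and Waldschmidt, 1996, Theorem 2). Polynomially many digits of $\pi$ therefore suffice.

For hardness we work with logarithms. Define
$$F(\nu,r)=\log g(\nu)+\frac\nu2\log r-\frac{\nu+1}2\log(1+r),\qquad F^*(\nu)=F(\nu,\nu).$$
A node with $z_i>0$ has *ratio* $r_i=S_i/z_i$ and *score* $F(\nu_i,r_i)$. A node with $z_i=0$ is a *zero*, and has score $\log g(\nu_i)-\frac12\log S_i$. Let $W(G)$ be the sum of the node scores. By Equation 1,
$$\log M(x,G)=W(G)-\frac n2\log\pi-\sum_{x_i\ne0}\log|x_i|, \tag{2}$$
so it suffices to study the maximum $W^*$ of $W$. The following lemma is proved in Section 2.3.

**Lemma 1** *Let $\nu\ge1$ and $r>0$ be real.*

*(a) $F(\nu,r)$ increases in $r$ up to $r=\nu$, decreases afterwards, and is $(\nu/2)$-Lipschitz in $\log r$. We have $F^*(\nu)-F(\nu,r)=\Omega(\min\{1,(r/\nu-1)^2\})$, and for $|d|\le\nu/2$,*
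$$F^*(\nu)-F(\nu,\nu+d)=\frac{d^2}{4\nu(\nu+1)}\big(1+O(|d|/\nu)\big).$$

*(b) $g$ is increasing, $g(\nu)^2\le\nu/2$, and $1/(12\nu^2)\le dF^*/d\nu\le1/(2\nu^2)$.*

*(c) $\partial_\nu F>0$ if $r\ge\nu$, and $\partial_\nu F<0$ if $r\le\max\{\nu-1,1/4\}$. If $1\le r\le\nu-1$, then $F(\nu+1,r)\le F(\nu,r)-\Omega(r^{-2})$.*

*(d) If $\rho\ge1$ and $0<k\rho\le a+k$, then $\frac{d}{dk}F(a+k,k\rho)\ge 1/(12(a+k)^2)$.*

*(e) $F(\nu,r)\le\log g(\nu)+\frac\nu2\log r$, with error $O(\nu r)$. Also $F(\nu,r)\le\log g(\nu)-\frac12\log r$, with error $O(\nu/r)$.*

For the rest of this section, fix a finite $K\ge2$ and put $\lambda=a+K\ge3$. A nonzero node scores at most $F^*(\lambda)$, and we call its shortfall its *loss*. The loss vanishes exactly when the node has $K$ parents and $S_i=\lambda z_i$.

### 2.1 Reduction from FVS to K-LEARN

**FEEDBACK VERTEX SET (FVS)**
INSTANCE: A directed graph on a set $V$ of $m$ vertices, and an integer $k_0$.
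QUESTION: Can all directed cycles be destroyed by deleting at most $k_0$ vertices?

FVS is NP-complete for loopless graphs of in-degree at most two (Garey and Johnson, 1979, problem GT7). We may assume that each $v$ has exactly two distinct in-neighbors, $v'$ and $v''$. To arrange this, add a complete directed graph on three new vertices, draw any missing arcs from them, and increase $k_0$ by two. Let $\varphi$ be the minimum size of a feedback vertex set. Asymptotic notation refers to $m\to\infty$ with $a,\tau,K$ fixed, and we assume that $m$ is large.

**Labels.** Set
$$\kappa=(K+1)(\lambda^2+2),\qquad \varepsilon=m^{-2}(2m+1)^{-\kappa},\qquad \delta=\varepsilon/m,$$
$$\Lambda=(m/\delta)^2,\qquad u=\frac{\delta^2}{4\lambda^3(\lambda+1)}.$$
The number $u$ will be the penalty for deleting a vertex. Note that $m/\Lambda=o(u)$.

Choose multiples $\varepsilon_v$ of $\varepsilon$ in $[m^{-2},2m^{-2}]$ such that
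$$\sum_v c_v\varepsilon_v\ne0\quad\text{for every integer vector with }0<\sum_v|c_v|\le\kappa. \tag{3}$$
A greedy choice works. There are at most $(2m+1)^\kappa$ such vectors, each excludes at most one value for the label at its last nonzero coordinate, and $(2m+1)^\kappa+1$ values are available.

**Blocks.** Put $R=\lambda^2+1$. A *block* consists of the nodes in Table 1, each with a *size* $y$.

TABLE 1. The nodes of a block, where $v$ ranges over $V$.

| Class | Node | Size |
|---|---|---|
| lower | $P_v$ | $2+\varepsilon_{v'}+\varepsilon_{v''}$ |
| lower | $Q_v$ | $\lambda(1+\varepsilon_v)$ |
| lower | $K$ *seeds* | $R/\lambda$ |
| upper | *helper* $H_v$ | $\lambda y(Q_v)-y(P_v)$ |
| upper | *helper* $H'_v$ | $\lambda y(Q_v)+\delta$ |
| upper | $K$ *anchors* | $R$ |

The sizes of $Q_{v'}$ and $Q_{v''}$ sum to $\lambda y(P_v)$, and those of $H_v$ and $P_v$ sum to $\lambda y(Q_v)$. These relations reproduce the graph. The node $Q_v$ can break a cycle by using the slightly oversized $H'_v$ instead.

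The seeds are the largest lower nodes, and the anchors are the largest upper nodes. Since $\lambda(\lambda^2-2)-KR=a\lambda^2-2\lambda-K\ge1$, every upper node satisfies
$$1\le R/y\le\lambda/K-\Omega(1). \tag{4}$$
As $k\lambda/K\le a+k$ for $k\le K$, an upper node whose parents are no larger than the anchors has ratio below its $\nu$. Enlarging its parents, up to the size of an anchor, thus never lowers its score.

**The case.** Let $\gamma=\log(g(\lambda)/g(a+1))$, which is positive because $K\ge2$. Fix an integer $\sigma$ with $(\sigma-1)\gamma\ge a\log R$. A *singleton* is one node of size 1. A *group* is a block followed by $\sigma$ singletons.

Take $B$ consecutive groups, where $B$ is chosen later, and number their blocks and singletons as *levels* $1,\dots,J$, with $J=B(\sigma+1)$. A node of size $y$ on level $j$ receives the integer nearest to $\sqrt{y\Lambda^{j+1}}$. Finally, add $K-1$ zeros. The case has $n=\Theta(Bm)$ entries of $O(B\log m)$ bits each.

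Rounding changes each $z_i$ by a factor $1+O(1/\Lambda)$, and hence changes every $W(G)$ by $o(Bu)$. We may therefore calculate with $z_i=y\Lambda^{j+1}$.

**The target score.** A complete structure on the zeros has total score
$$Z=\sum_{k=0}^{K-2}\big(\log g(a+k)-\tfrac12\log\tau\big).$$
Let $R_j$ and $\mu_j$ be the largest and smallest sizes on level $j$. Put $\ell=\frac12\log\Lambda$ and
$$C_j=\log g(\lambda)-\tfrac12\log\frac{\Lambda\mu_{j+1}}{R_j}\quad(j<J),\qquad C_J=\log g(a)+\tfrac a2\log\tau-a(J+1)\ell .$$

An *arrangement* orders the upper nodes of a block, beginning with an anchor. It gives each upper node but the first between 1 and $K$ parents, chosen from the seeds and the earlier upper nodes. Its *value* is the total score of the upper nodes other than the first, computed with $\tau=0$. Let $U$ be the largest value, and define
$$I=U+(2m+K)F^*(\lambda),\qquad W_0=Z+\sum_jC_j+BI .$$

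Given a structure, fix a topological order, and call the first node of each level its *entry*. We need three lemmas, whose proofs are in Section 2.3.

**Lemma 2** *The total score of the entries is at most $\sum_jC_j$.*

**Lemma 3** *In each block, the nodes other than the entry have total score at most $I-\varphi u+o(u)$.*

**Lemma 4** *$U$ can be computed to any inverse-polynomial accuracy in polynomial time.*

### 2.2 Proof of NP-Hardness

The next two theorems determine $W^*$.

**Theorem 5** $W^*\ge W_0-B\varphi u-o(Bu)$.

**Proof:** Start with a complete structure on the zeros, and add the levels in the order $J,\dots,1$. The node on level $J$ has no parents. On each other level, a largest node comes first. Its parents are the $K-1$ zeros and a smallest node of the level above. By Lemma 1(e), entry $j$ scores $C_j+O(1/\Lambda)$.

Let $X$ be a minimum feedback vertex set. After the first anchor of a block, add the other nodes as follows.

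1. Add the seeds, with that anchor and $K-1$ zeros as parents.
2. Add the remaining upper nodes according to an optimal arrangement.
3. For $v\in X$, add $Q_v$ with parents $H'_v$ and $K-1$ zeros.
4. For $v\notin X$, in a topological order of $V\setminus X$, add $P_v$ with parents $Q_{v'},Q_{v''}$, and then $Q_v$ with parents $H_v,P_v$. Each also takes $K-2$ zeros.
5. For $v\in X$, add $P_v$ with parents as in step 4.

The lower nodes outside step 3 have ratio $\lambda+O(1/\Lambda)$. Those in step 3 have ratio $\lambda+(\delta/\lambda)(1+O(m^{-2}))$, so each loses $u(1+O(m^{-2}))$ by Lemma 1(a). The block without its entry therefore scores $I-\varphi u+o(u)$. □

**Theorem 6** $W^*\le W_0-B\varphi u+o(Bu)$.

**Proof:** A zero with a nonzero parent scores at most $-\log\Lambda+O(1)$, which is worse than having no parents. Since $g$ is increasing, the zeros score at most $Z$ in total. Lemmas 2 and 3 bound the remaining nodes. □

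**Theorem 7** *Fix an integer $K\ge2$. K-LEARN is NP-complete, even for entries of $O(\log n)$ bits. For general instances, let $b$ be the largest bit length of an entry. For every fixed $\eta>0$, it is NP-hard to distinguish*
$$\max_GM(x,G)\ge p\qquad\text{from}\qquad\max_GM(x,G)\le p\,\exp\!\big(-\max\{n,b\}^{1-\eta}\big),$$
*where the maxima are over structures of in-degree at most $K$.*

**Proof:** By Theorems 5 and 6, $\varphi\le k_0$ implies $W^*\ge W_0-B(k_0+\frac14)u$, and $\varphi>k_0$ implies $W^*\le W_0-B(k_0+\frac34)u$. Using Lemma 4, compute a rational $p$ that corresponds under Equation 2 to a value of $W$ between $W_0-B(k_0+\frac12)u$ and $W_0-B(k_0+\frac14)u$. This takes time polynomial in $m$ and $B$. The best score is at least $p$ in the first case and at most $pe^{-Bu/4}$ in the second.

Taking $B=1$ proves the first claim. For the second, note that $u/4\ge m^{-c_0}$ for a constant $c_0$, and take $B=m^c$. Then $\max\{n,b\}=O(m^{c+1})$ and $Bu/4\ge m^{c-c_0}$. A sufficiently large constant $c$ gives the stated gap. □

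### 2.3 Proof of Lemmas

**Proof of Lemma 1:** Part (e) follows from the definition of $F$. Part (a) follows by integrating
$$\partial_rF=\frac{\nu-r}{2r(1+r)} .$$
Next, $2\partial_\nu F=\beta(\nu)-\log(1+1/r)$, where $\beta=2(\log g)'$. The integral formula for the digamma function gives
$$\beta(\nu)=\int_0^\infty e^{-\nu s}\big(1+\tanh(s/2)\big)\,ds,\qquad\text{so}\qquad \frac1\nu<\beta(\nu)<\frac1\nu+\frac1{2\nu^2}.$$
Thus $g$ increases, and $g(\nu)^2\le g(\nu)g(\nu+1)=\nu/2$. Also $2\,dF^*/d\nu=\beta(\nu)-\log(1+1/\nu)$ lies between $1/(6\nu^2)$ and $1/\nu^2$. This proves (b) and the first claim of (c).

The second claim of (c) holds because $\beta(\nu)<3/2<\log5$, and $\beta(\nu)<\log(1+1/(\nu-1))$ for $\nu>1$. For the third,
$$2\big(F(\nu+1,r)-F(\nu,r)\big)\le\int_0^1\Big[\log\Big(1+\frac1{r+s}\Big)-\log\Big(1+\frac1r\Big)\Big]ds=-\Omega(r^{-2}).$$

For (d), put $\nu=a+k$ and $r=k\rho\le\nu$. Then
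$$\log\Big(1+\frac1r\Big)-\log\Big(1+\frac1\nu\Big)=\int_r^\nu\frac{ds}{s(1+s)}\le2\rho\,\partial_rF .$$
Hence $\partial_\nu F+\rho\,\partial_rF\ge dF^*/d\nu$, and (b) applies. □

**Proof of Lemma 2:** Call a level a *record* if its entry precedes every node on a higher level. Let $s_j$ be the score of entry $j$. We use Lemma 1(e) throughout.

Suppose that $j$ is not a record, so $j<J$. If its entry has a parent on a higher level, its ratio is at least $\Lambda\mu_{j+1}/R_j$, and $s_j\le C_j$. Otherwise, either $\nu\ge2$ and $r=O(1/\Lambda)$, or there are no parents and $r=O(\Lambda^{-2})$. Then $s_j\le-2\ell+O(1)\le C_j$.

The records occur in increasing order, and the last is $J$. If $j_1$ is the first, its entry has only zeros as parents, so Lemma 1(c) gives $s_{j_1}\le C_J+a(J-j_1)\ell$. Call a pair $j<j'$ of successive records a *step*, and put
$$\Delta(j,j')=s_{j'}+a(j'-j)\ell-C_j .$$
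The sum of $s_j-C_j$ over the records is at most the sum of $\Delta$ over the steps. We show that the latter is nonpositive.

Every nonzero parent of entry $j'$ lies on a level at most $j$. With $k\ge1$ parents, $s_{j'}\le-(a+k)(j'-j)\ell+O(1)$. With none, $s_{j'}\le-a(j'+1)\ell+O(1)$. Since $C_j=-\ell+O(1)$, a *long* step, meaning one with $j'\ge j+2$, has $\Delta\le-\ell+O(1)$.

For a step with $j'=j+1$, the largest of these bounds is the one for $k=1$. More precisely,
$$s_{j+1}\le\log g(a+1)-\frac{a+1}2\log\frac{\Lambda\mu_{j+1}}{R_j}+o(1).$$
As $\mu_{j+1}\ge1$, this gives $\Delta(j,j+1)\le-\gamma/2+\frac a2\log R_j$.

Only a step from a block to the singleton just above it can therefore be positive, and it contributes at most $\frac a2\log R$. It is followed either by a long step starting in the same group, or by $\sigma-1$ steps through that group's singletons, each contributing at most $-\gamma/2$. In both cases the steps starting in the group have nonpositive sum. □

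**Proof of Lemma 3:** Let $f$ be the first upper node of the block. We begin by showing that the other upper nodes score at most $U+o(u)$, by turning their parent sets into an arrangement.

A node with no parents, or with a parent on a higher level, has score tending to $-\infty$. It gains by taking one seed instead. For each remaining node, replace the parents that are not upper nodes of this block by distinct seeds. By Equation 4 no score decreases. All ratios are now $\Omega(1)$, so setting $\tau=0$ changes the total by $O(m/\Lambda)=o(u)$.

If $f$ is not an anchor, exchange its position with that of the earliest anchor $f'$, and let $f$ take over the parents of $f'$. Replace $f$ by $f'$ in that parent set and in those of the nodes between the two positions. No ratio decreases, so by Equation 4 no score decreases. The result is an arrangement, which proves the claim.

Apart from the entry, $2m+K$ nodes remain. We must show that they lose at least $\varphi u-o(u)$ in total.

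If the entry is a lower node, then $f$ is among them. The ratio of $f$ is $\Omega(\Lambda)$ if it has a parent on a higher level, and otherwise at most $1+o(1)$ by Equation 4. Hence $f$ alone loses $\Omega(1)$, which is enough.

Now suppose that the entry is $f$, so the remaining nodes are the lower nodes. We may assume that each loses less than $mu=O(\varepsilon^2/m)$. By Lemma 1(a,b), each lower node $i$ then has $K$ parents and ratio $\lambda+o(\varepsilon)$. It has no parent on a higher level, and parents on lower levels contribute $O(1/\Lambda)$ to its ratio. Its set $\Pi$ of parents within the block therefore satisfies
$$\sum_{j\in\Pi}y(j)-\lambda y(i)=o(\varepsilon).$$
By Table 1, the left side has the form $c+\sum_vc_v\varepsilon_v+O(\delta)$, where $\lambda c$ and the $c_v$ are integers and $\sum_v|c_v|\le\kappa$. Since $\varepsilon_v=o(1)$, we have $c=0$. Since $\delta=o(\varepsilon)$ and the labels are multiples of $\varepsilon$, Equation 3 then forces every $c_v=0$. So the constant terms balance, and so do the coefficients of each label.

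Let $i=P_v$. The constant term is $2\lambda<\lambda^2-2$, so $\Pi$ has no upper node. The coefficient of $\varepsilon_{v'}$ must be $\lambda$, and the $P$ nodes supply at most $K<\lambda$. Hence $Q_{v'}\in\Pi$, and likewise $Q_{v''}\in\Pi$.

Let $i=Q_v$. The constant term is $\lambda^2$. Lower nodes supply at most $KR/\lambda<\lambda^2-2$, while an anchor or two helpers would supply too much. Thus $\Pi=\{H'_w\}$ or $\Pi=\{H_w,P_s\}$ for some vertices $w,s$. The coefficient of $\varepsilon_v$ forces $w=v$.

In the first case $Q_v$ loses $u(1+O(m^{-2}))$. In the second, the other coefficients force $\{s',s''\}=\{v',v''\}$, so the structure has directed paths from both $Q_{v'}$ and $Q_{v''}$ to $Q_v$. Because the structure is acyclic, the vertices in the first case form a feedback vertex set. They lose at least $\varphi u-o(u)$. □

**Proof of Lemma 4:** Every helper is smaller than the anchors by $\Omega(1)$. By Equation 4 and Lemma 1(a,d), the $K$ anchors form its best parent set in an arrangement, by a margin of $\Omega(1)$. The scores of the $K-1$ later anchors always lie in a bounded interval. Comparison with an arrangement that places all anchors first shows that, in an optimal arrangement, only $O(1)$ helpers precede the last anchor. All later helpers take the $K$ anchors. We can therefore enumerate the polynomially many initial segments and their parent sets. □

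## 3 ∞-LEARN is NP-Complete

Without a bound on the in-degree, a node can correct its ratio by changing its number of parents, and we need a different reduction. We arrange that some nodes must wait for two specified nodes, while others gain from every node that precedes them. This pattern comes from hardness proofs for precedence-constrained scheduling (Lenstra and Rinnooy Kan, 1978).

### 3.1 Reduction from MSVC to ∞-LEARN

**MIN SUM VERTEX COVER (MSVC)**
INSTANCE: An undirected graph with vertices $1,\dots,m$ and edge set $E$, and an integer $k_0$.
QUESTION: Is there a permutation $\theta$ with $\sum_{vw\in E}\min\{\theta(v),\theta(w)\}\le k_0$?

MSVC is NP-hard (Feige et al., 2004). Define
$$\Phi=\max_\theta\sum_{vw\notin E}\big(m-\max\{\theta(v),\theta(w)\}\big),$$
where the sum is over unordered pairs of distinct nonadjacent vertices. The same sum over all pairs is $\binom m3$. Reversing $\theta$ shows that the optimum of MSVC is $\binom m3+|E|-\Phi$.

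Put $D=m^{20}$, $N=m^{60}$, $\omega=D/(2N^2)$, and
$$y_v=1+m^{-10}(v+2mv^2)=1+O(m^{-7}).$$
The $y_v$ differ from one another by at least $m^{-10}$. So do the sums $y_v+y_w$ over distinct pairs, because such a sum determines both $v+w<2m$ and $v^2+w^2$. The case contains:

- $N$ zeros;
- a *pair node* $P_{vw}$ of size $(y_v+y_w)/(a+N+2)$ for each $vw\notin E$;
- a *vertex node* $Q_v$ of size $y_v$ for each $v$;
- a *helper* $H_v$ of size $(a+N+D)y_v$ for each $v$.

A node of size $y$ receives the integer nearest to $\sqrt{yN^{10}}$. Thus $n=N+O(m^2)$, and the entries have $O(\log n)$ bits. Rounding changes each $z_i$ by a factor $1+O(N^{-4})$, and so changes $W$ by $O(m^2N^{-3})=o(\omega)$. We again ignore it.

Let $Z$ and $Y$ be the total scores of complete structures on the zeros alone and on the helpers alone. Neither depends on the order, because Equation 1 telescopes. Call the pair and vertex nodes *main nodes*, and let $n'$ be their number. Each scores at most $\bar F=F^*(a+n)$, and we now measure loss from $\bar F$. By Lemma 1(b), $\bar F=O(1)$.

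### 3.2 Proof of NP-Hardness

**Lemma 8** *In every structure the zeros score at most $Z$. Moreover, either the helpers score at most $Y$, or $W\le Z+Y+n'\bar F-\frac12\log N+O(1)$.*

**Proof:** A zero with a nonzero parent scores at most $\frac12\log(a+n)-\frac92\log N+O(1)$, which tends to $-\infty$. The first claim follows as in Theorem 6.

Fix a topological order. Consider a helper that follows $j\ge1$ other helpers and has $i$ of them as parents. If $i=0$, its ratio is $O(m/N)$, and its score tends to $-\infty$ by Lemma 1(c,e). In contrast, $F(a+j,j)\ge F(a+1,1)$ by Lemma 1(d).

If $i\ge1$, its ratio is $i(1+O(m^{-7}))$. With no other parents it scores $F(a+i,i)+O(m^{-6})$. With other parents it scores at most $F(a+i,i)-\Omega(m^{-2})$, by Lemma 1(c). If $i<j$, then $F(a+i,i)\le F(a+j,j)-\Omega(m^{-2})$ by Lemma 1(d). Its best parent set thus consists of exactly the earlier helpers.

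Let $f$ be the first helper. The others score at most $Y-F(a,\tau/z_f)$ in total. If $f$ has only zeros as parents, it scores at most $F(a,\tau/z_f)$ by Lemma 1(c), and we are done.

Otherwise some main node precedes $f$. Put $\ell=\frac12\log N$. A nonzero node has $z=\Theta(N^c)$ with $c\in\{9,10,11\}$. Call it a *record* if its exponent $c$ exceeds those of all earlier nonzero nodes. There are two or three records, and the last is $f$. The first record, with exponent $c$, scores at most $-ac\ell+O(1)$.

Consider a later record whose exponent exceeds the previous record's by $d\in\{1,2\}$. If it has $k\ge1$ nonzero parents, then $k=O(m^2)$ and its ratio is at most $CkN^{-d}$ for a constant $C$. By Lemma 1(b,c,e), its score is at most
$$-(a+1)d\ell+\tfrac12\log(a+k)+\tfrac{a+1}2\log(Ck)-\tfrac{k-1}2\log\frac{N^d}{Ck}.$$
The last logarithm exceeds 2, so this is at most $-(a+1)d\ell+O(1)$. If $k=0$, the score is at most $-10a\ell+O(1)$, and the same bound holds.

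The records therefore score at most $-(11a+1)\ell+O(1)$ together, whereas $F(a,\tau/z_f)=-11a\ell+O(1)$. Adding the bounds for all other nodes proves the lemma. □

**Lemma 9** *Suppose that $H_v$ is the only helper among the parents of $Q_v$, and that $j$ of its parents are pair nodes. If all zeros are parents of $Q_v$, its loss is*
$$\frac{(D-1)^2}{4N^2}-\omega j+O(\omega m^{-6}).$$
*Omitting zeros only increases the loss.*

**Proof:** With all zeros and $i$ vertex nodes as parents, $\nu=a+N+1+i+j$ and $r=a+N+D+i+O(m^{-6})$. Hence
$$(r-\nu)^2=(D-1)^2-2Dj+O(Dm^{-6}).$$
Apply Lemma 1(a), noting that $D^3/N^3=N^{-2}$ and that $\bar F-F^*(\nu)=O(m^2/N^2)$. The last claim follows from Lemma 1(c), since $r>\nu$. □

**Theorem 10** *$\infty$-LEARN is NP-complete, even for entries of $O(\log n)$ bits.*

**Proof:** Put $W_1=Z+Y+n'\bar F-m(D-1)^2/(4N^2)$. We show that
$$W^*=W_1+\omega\Phi+o(\omega). \tag{5}$$

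For the lower bound, start with complete structures on the zeros and on the helpers. Add the vertex nodes in an order that attains $\Phi$, inserting each $P_{vw}$ as soon as $Q_v$ and $Q_w$ are present. The parents of $P_{vw}$ are $Q_v$, $Q_w$ and all zeros. The parents of $Q_v$ are $H_v$, all zeros and all earlier pair nodes.

Each pair node has $r=\nu+O(N^{-9})$, so the pair nodes lose $O(m^4/N^2)=o(\omega)$ in total. Lemma 9 gives the lower bound. The main nodes of this structure lose $O(mD^2/N^2)=O(m^{-19}/N)$ altogether.

Now take an optimal structure. The lower bound rules out the second alternative of Lemma 8, so every main node loses $O(m^{-19}/N)$. By Lemma 1(b), each has $\nu=N(1+O(m^{-19}))$. By Lemma 1(a), the same estimate holds for its ratio.

The sizes of the parents of $P_{vw}$ therefore sum to $y_v+y_w+O(m^{-19})$. Helpers are too large, and pair nodes contribute only $O(m^2/N)$. By the separation of the pair sums, both $Q_v$ and $Q_w$ are parents of $P_{vw}$. Similarly, the sizes of the parents of $Q_v$ sum to $N(y_v+O(m^{-19}))$. Main nodes contribute $O(m)$, so $H_v$ is a parent and no other helper is.

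Let $\theta$ be the order of the vertex nodes in a topological order. Then $P_{vw}$ can be a parent of at most $m-\max\{\theta(v),\theta(w)\}$ vertex nodes. Summing Lemma 9 over $v$ gives the upper bound in Equation 5.

Finally, $\Phi$ is an integer and $1/\omega$ is polynomial in $m$. Choose $p$ to correspond under Equation 2 to a value within $\omega/4$ of $W_1+\omega\big(\binom m3+|E|-k_0-\frac12\big)$. This completes the reduction. □

## 4 Limits to Further Hardness

For $K=1$, an optimal structure is obtained from a maximum-weight forest with edge weights $\log\big(p(x_{\{i,j\}})/(p(x_i)p(x_j))\big)$ (Chow and Liu, 1968; Heckerman et al., 1995). We now show that, unless P = NP, the exponent $1-\eta$ in Theorem 7 cannot be replaced by $1+\eta$. Our second algorithm uses a coarse-to-fine order in the spirit of Gonzalez (1985).

**Theorem 11** *For fixed finite $K$ and $b$-bit entries, a structure of in-degree at most $K$ whose log score is within $O(\min\{n,b\log n\})$ of optimal can be found in polynomial time.*

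**Proof:** Take an optimal structure, and keep only the largest parent of each node that has one. With $S_i$ held fixed, decreasing $\nu_i$ lowers the score by at most the change in $\log g$, which is $O(1)$. Also $S_i$ changes by a factor of at most $K$, which costs $O(1)$. The best forest is therefore within $O(n)$ of optimal.

For the second bound, compute each node's best parent set, ignoring acyclicity. The points $\log(\tau+z_i)$ lie in an interval of length $O(b)$. In round $j=0,\dots,\lceil\log_2n\rceil$, divide this interval into $2^j$ equal cells. From each cell select $K$ previously unselected nodes, or all of them if fewer remain. The nodes left over form one more round. Round $j$ contains $O(2^j)$ nodes.

Nodes of round 0 get no parents, at a cost of $O(b)$ each. Consider a node of round $j\ge1$. Any of its preferred parents that was not selected before round $j$ lies in a cell from which $K$ nodes were selected in round $j-1$. Replace that parent by one of these, keeping the parents distinct. This changes $\log S_i$, and hence the score, by $O(b2^{-j})$. All edges run from earlier to later rounds, and each round costs $O(b)$. Return the better of the two structures. □

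The logarithmic bit length in Theorems 7 and 10 is also necessary, unless every problem in NP can be solved in time $2^{n^{o(1)}}$.

**Theorem 12** *For every $K\le\infty$, instances of K-LEARN with entries of $o(\log n)$ bits can be solved in time $2^{n^{o(1)}}$ times a polynomial in the input length.*

**Proof:** There are $d=n^{o(1)}$ distinct values $z_i$, and nodes with equal values are interchangeable. Describe a set of nodes by how many it contains of each value, which gives at most $(n+1)^d$ descriptions. The best score of a structure on a set is obtained by choosing its last node and that node's parents, and adding the best score of the rest. Dynamic programming over descriptions takes $(n+1)^{O(d)}$ score comparisons. Each takes polynomial time, as shown in Section 2. □

## 5 References

[Chickering, 1996] Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer.

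[Chickering et al., 2004] Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

[Chow and Liu, 1968] Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467.

[Feige et al., 2004] Feige, U., Lovász, L., and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica*, 40:219–234.

[Ganian and Korchemna, 2021] Ganian, R. and Korchemna, V. (2021). The complexity of Bayesian network learning: Revisiting the superstructure. In *Advances in Neural Information Processing Systems 34*. Also arXiv:2602.10253.

[Garey and Johnson, 1979] Garey, M. and Johnson, D. (1979). *Computers and Intractability*. W. H. Freeman.

[Geiger and Heckerman, 2002] Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30:1412–1440.

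[Gonzalez, 1985] Gonzalez, T. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306.

[Heckerman et al., 1995] Heckerman, D., Geiger, D., and Chickering, D. M. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243.

[Kuipers et al., 2014] Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the scoring of Gaussian directed acyclic graphical models. *Annals of Statistics*, 42:1689–1691.

[Lenstra and Rinnooy Kan, 1978] Lenstra, J. K. and Rinnooy Kan, A. H. G. (1978). Complexity of scheduling under precedence constraints. *Operations Research*, 26:22–35.

[Meeks and Treglown, 2017] Meeks, K. and Treglown, A. (2017). On the complexity of finding and counting solution-free sets of integers. arXiv:1704.03758.

[Natarajan, 1995] Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24:227–234.

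[Nesterenko and Waldschmidt, 1996] Nesterenko, Yu. and Waldschmidt, M. (1996). On the approximation of the values of exponential function and logarithm by algebraic numbers. *Mat. Zapiski*, 2:23–42. Also arXiv:math/0002047.

[Ordyniak and Szeider, 2013] Ordyniak, S. and Szeider, S. (2013). Parameterized complexity results for exact Bayesian network structure learning. *Journal of Artificial Intelligence Research*, 46:263–302.
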